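# How Many Skills Are Enough? Random Macroactions in Permutation Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Skills are meant to shorten the horizon of reinforcement learning and to make sparse rewards easier to find. Li, Poesia and Solar-Lezama (2024) proved information-theoretic limits on both effects. We show that a constant number of *random* macroactions comes close to both limits in every finite deterministic environment in which all states are solvable and no two states share a solution.

With $n$ states, $k$ random macroactions bring every state within $n^{O(1/k)}$ decisions of every other. The exponent is optimal up to a constant factor. For uniform starting states and polynomial horizons between $n^{O(1/k)}$ and $n$, they also bring exploration difficulty within an additive $O(1/k)$ of the best value attainable by any set of macroactions. Both results follow from an extension of the Alon–Roichman theorem from $\log n$ random group elements down to a constant number, valid for every finite group. Its proof uses property (T) for automorphism groups of free groups.

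## 1 Introduction

An agent that is rewarded only at a goal must first find the goal and then pass that information back along its decisions. Temporal abstractions, or *skills*, address both problems by letting one decision stand for many actions (Sutton et al., 1999). The simplest skill is a *macroaction*, a fixed sequence of actions. Every added skill enlarges the action space, so it matters how much a small number of them can do.

Li et al. (2024) introduced measures of learning difficulty and exploration difficulty for deterministic sparse-reward environments, and bounded the benefit of skills in terms of entropy and incompressibility. These bounds say when skills cannot help. They leave open whether a few simple skills do help when the bounds allow it. The construction that attains their exploration bound uses an unbounded number of state-dependent skills that jump directly to the goal. Other guarantees optimize state-dependent options using the transition graph (Jinnai et al., 2019a,b). The theory of random expanders applies to macroactions, but its general results need at least on the order of $\log n$ of them (Appendix A).

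We prove converses with a constant number of macroactions. We assume solution separability, as the macroaction bounds of Li et al. do, and that every state is solvable. Our contributions are the following.

- We prove that adding $k$ random elements to a generating set of any transitive group on $n$ points gives a spectral gap of at least $n^{-O(1/k)}$. The constant in the exponent is absolute (Section 3).
- We show that $k$ random macroactions reduce all solution lengths to $n^{O(1/k)}$. The incompressibility bound is therefore tight up to this factor in every environment of our class. The order $1/k$ is optimal, and neither assumption can be dropped (Section 4).
- We determine the optimal exploration difficulty for uniform starting states up to $o(1)$, and show that $k$ random macroactions come within $O(1/k)$ of it. With them, Q-learning under uniformly random exploration converges after $n^{1+O(1/k)}$ decisions (Section 5).

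As in the measures of Li et al., a macroaction costs one decision. Our macroactions can be long, and we claim no saving in primitive steps. Proofs are collected in Appendix B.

## 2 Preliminary Definitions

The first two definitions follow Li et al. (2024). Logarithms are natural.

**Definition 2.1.** A *deterministic sparse-reward MDP* (DSMDP) is a tuple $\mathcal M=(S,A,T,g)$ with goal $g\in S$ and transitions $T:(S\setminus\{g\})\times A\to S$. We take $S$ and $A$ finite. A *solution* to $s\ne g$ is an action sequence leading from $s$ to a first visit to $g$, and $d(s)$ is the least length of a solution. The DSMDP is *solution-separable* if no sequence solves two different states.

Adding a multiset of $k$ macroactions to a base environment $\mathcal M_0$ gives an *augmentation* $\mathcal M_+$. Subscripts $0$ and $+$ refer to these two environments. We write
$$n=|S|\ge2,\qquad a=|A_0|\ge2,\qquad m=|A_+|=a+k.$$

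**Definition 2.2.** For a distribution $p$ on solvable states and $0<\delta<1$, the *learning difficulty* and *exploration difficulty* are
$$J_{\rm learn}(\mathcal M;p)=|A|\,\mathbb E_{s\sim p}[d(s)],\qquad J_{\rm explore}(\mathcal M;p,\delta)=\mathbb E_{s\sim p}[-\log q_\delta(s)].$$
Here $q_\delta(s)=\mathbb E_s[(1-\delta)^{\tau_g}]$, where $\tau_g$ is the number of decisions that the uniformly random policy takes to reach $g$.

**Definition 2.3.** A *permutation DSMDP* is one whose actions extend to permutations $x_1,\dots,x_a$ of $S$ that generate a transitive group $G$.

**Lemma 2.4.** *A DSMDP is a permutation DSMDP if and only if it is solution-separable and every non-goal state is solvable.*

The class includes the Rubik's cube, but it imposes no symmetry on the transition graph. Every connected regular graph of even degree occurs (Gross, 1977).

A macroaction runs to completion, and the goal is tested when it ends. Li et al. also give no credit for passing through $g$ partway, although they formally leave that transition undefined. Their two lower bounds quoted below use only solution separability of $\mathcal M_+$, which holds under our convention. If passing through $g$ counts as success, as in their experiments, our upper bounds on both difficulties remain valid.

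**Definition 2.5.** A *random macroaction* is an action sequence whose product is uniformly distributed in $G$. Different random macroactions are independent.

A long random string of actions is an arbitrarily good approximation (Appendix C). Sampling one requires no knowledge of the transitions or the goal.

Throughout, $c$, $C$ and $k_0$ are positive absolute constants, and $C_a$ depends only on $a$. The values of $C$ and $C_a$ may increase from line to line.

## 3 Quantifying the Effect of a Few Random Elements

Both difficulties are controlled by functions that change very little under every action. For a unitary representation $\pi$ of a finite group $G=\langle x_1,\dots,x_a\rangle$, define
$$D(h)=\tfrac14(I-\pi(h))^*(I-\pi(h))=\tfrac12\big(I-\operatorname{Re}\pi(h)\big),\qquad L_0=\sum_{j=1}^aD(x_j),$$
where $\operatorname{Re}X=(X+X^*)/2$. The main theorem says that each batch of random elements removes all but a polynomially small fraction of these slow directions.

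**Theorem 3.1.** *Let $G$ be a finite group generated by $x_1,\dots,x_a$. Let $\pi$ be a unitary representation on a finite-dimensional space $V$ with no nonzero invariant vector. Let $z_1,\dots,z_k$ be independent uniform elements of $G$, with $k\ge k_0$, and put*
$$\mathcal L=L_0+\frac1k\sum_{i=1}^kD(z_i).$$
*Then for every $\lambda>0$,*
$$\mathbb E\,\#\{\text{eigenvalues of }\mathcal L\text{ that are at most }\lambda\}\le(\dim V)\,(C_a\lambda)^{ck}.$$

For a permutation DSMDP, take $V$ to be the functions on $S$ with sum zero. Choosing $\lambda=n^{-2/(ck)}/C_a$ gives
$$\lambda_{\min}(\mathcal L)\ge n^{-C/k}/C_a\quad\text{with probability at least }1-1/n.\tag{1}$$
At $k\asymp\log n$, this is the constant gap of the Alon–Roichman theorem.

The usual matrix concentration argument gains only a constant factor per random element. A single element may have a large fixed space, as a reflection in a dihedral group does. We therefore treat a tuple of $b$ elements at once, for an absolute constant $b$.

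We construct a random walk on $G^b$ that multiplies entries of the tuple by one another and by bounded words in the $x_j$. Each step changes the displacement of any vector under the tuple and the $x_j$ by at most a constant factor. Yet the walk has an absolute spectral gap on all of $G^b$, including the tuples that do not generate $G$. Comparing these two exponential rates gives the power of $\lambda$.

## 4 Effect of Random Macroactions on Learning from Experience

**Theorem 4.1.** *Add $k\ge k_0$ random macroactions to a permutation DSMDP. With probability at least $1-1/n$, every state can be reached from every other in at most*
$$C_a\,n^{C/k}\log n$$
*decisions.*

The same macroactions thus serve every goal and every starting distribution. To compare this with the lower bound, recall the unmerged incompressibility of Li et al.,
$$\mathrm{IC}=\sup_{0<\varepsilon<1}\frac{\mathrm H[p]-\log\frac{1-\varepsilon}{\varepsilon}}{\mathbb E_p[d_0]\,\log\frac a{1-\varepsilon}}.$$

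**Corollary 4.2.** *On the event of Theorem 4.1, for every $p$,*
$$\frac{m\log a}{a\log m}\,\mathrm{IC}\ \le\ \frac{J_{\rm learn}(\mathcal M_+;p)}{J_{\rm learn}(\mathcal M_0;p)}\ \le\ C_a\,k\,n^{C/k}(\log n)\,\mathrm{IC}.$$

The left inequality is Corollary 4.4 of Li et al. and holds for any $k$ macroactions. Consequently, in a family of permutation DSMDPs with $a$ fixed, a bounded number of macroactions can reduce learning difficulty by a factor $n^{\Omega(1)}$ **if and only if** $\mathrm{IC}\le n^{-\Omega(1)}$.

Careful design cannot improve the order of the exponent in Theorem 4.1.

**Proposition 4.3.** *On the ring $\mathbb Z/n\mathbb Z$ with base actions $\pm1$ and uniform $p$, any $k$ macroactions leave*
$$\mathbb E_p[d_+]\ge\frac{k+2}{2}\left(e^{-1}(n/2)^{1/(k+2)}-1\right).$$

For large fixed $k$, the worst-case horizon after adding the best $k$ macroactions is therefore $n^{\Theta(1/k)}$. This law fails if either condition in Lemma 2.4 is removed.

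**Proposition 4.4.** *For each fixed $k$, there are arbitrarily large DSMDPs of each of the following kinds in which any $k$ macroactions leave a solvable state at distance $\Omega_k(n/\log n)$ from the goal:*

1. *solution-separable, with two actions and exactly one unsolvable state;*
2. *with three actions and no unsolvable state.*

## 5 Effect of Random Macroactions on Exploration

Put $u=\delta/(1-\delta)$. In a solution-separable environment, $\sum_{s\neq g}q_\delta(s)\le\sum_{l\ge1}(1-\delta)^l=1/u$. Gibbs' inequality then gives the bound of Li et al. (their Theorem 5.2): for every macroaction augmentation,
$$J_{\rm explore}(\mathcal M_+;p,\delta)\ge\mathrm H[p]+\log u.\tag{2}$$
For uniform $p$, the right side is $\log((n-1)u)$. Random macroactions nearly attain this value from all starting states at once.

**Theorem 5.1.** *Add $k\ge k_0$ random macroactions to a permutation DSMDP. Then, for $0<\delta<1$,*
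$$\mathbb E\max_{s\ne g}\big[-\log q_{+,\delta}(s)\big]\le\log((n-1)u)+\frac{C_a}k+\left(\frac1{nu}+C_aku\,n^{C/k}\log n+\frac2{n-1}\right).$$
*Moreover, for every $s$, the expectation of $\tau_g$ over the macroactions and the policy is at most $(2+C_a/k)\,n$.*

The term in parentheses vanishes for a wide range of effective horizons $1/\delta$.

**Corollary 5.2.** *Fix $a$ and $0<\alpha<1$. Let $\delta=n^{-\alpha}$, and let $p$ be uniform on the non-goal states. As $n\to\infty$, uniformly over permutation DSMDPs,*
$$\inf_{\mathcal M_+}J_{\rm explore}(\mathcal M_+;p,\delta)=(1-\alpha)\log n+o(1),$$
*where the infimum is over macroaction augmentations of any size. For each fixed $k>\max\{k_0,C/\alpha\}$, adding $k$ random macroactions comes within $C_a/k+o(1)$ of this infimum in expectation.*

This says how much macroactions can help exploration in each individual environment. They can remove the entire excess of the base difficulty over $(1-\alpha)\log n$, and no more. Any method of designing macroactions can beat $k$ random ones by only $C_a/k+o(1)$.

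The results also bound the sample complexity of an actual algorithm. Run tabular Q-learning with zero initial values, step size $1$ and discount $\gamma\in(0,1)$ along one trajectory of the uniformly random policy. A transition into $g$ has reward $1$ and is terminal for the update, after which the trajectory continues from $g$.

**Corollary 5.3.** *In a permutation DSMDP, with probability at least $1-1/n$ over $k\ge k_0$ random macroactions, this algorithm reaches the exact optimal Q-function after at most $C_ak\,n^{1+C/k}\log^2(kn)$ decisions in expectation.*

Without macroactions, the same algorithm on the ring can need $\lfloor n^2/4\rfloor$ decisions in expectation before its first reward. Any algorithm needs $\Omega(n)$ decisions to find a uniformly placed hidden goal.

## 6 Conclusion

In solution-separable environments without dead ends, a constant number of macroactions approaches the limits found by Li et al., and these macroactions need not be learned.

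The results are asymptotic. Our $C$ and $k_0$ are large, and the proof gives a $C_a$ that is doubly exponential in $a$. We have not determined whether the optimal exponent in Theorem 4.1 is $(1+o(1))/k$, or whether macroactions of polynomial length always suffice.

## Appendix A: Survey of Related Results

**Random generators of arbitrary groups.** Alon and Roichman (1994) showed that $O(\log n)$ random elements give an expanding Cayley graph, and Sabatini (2022) treated transitive actions. Dona and Sabatini (2024) obtained diameter $O(\log_kn)$ for $k\ge(\log n)^{1+\varepsilon}$. Zhu (2026) proved cutoff in a range starting at a constant multiple of $\log|G|$. None of these results covers constant $k$.

**Boundedly many generators.** Much stronger bounds than (1) hold for particular families (Friedman et al., 1998; Breuillard et al., 2015; Eberhard and Jezernik, 2022). Breuillard and Tointon (2016) and Eberhard et al. (2026) relate large Cayley diameter to the structure of the group. We know of no earlier bound of the form $n^{O(1/k)}$ for all transitive actions. We also know of no earlier proof that boundedly many random elements always give linear hitting times.

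**Methods.** Lubotzky and Pak (2001) connected property (T) to the product replacement walk on tuples. The quantitative form that we use is due to Kaluba, Kielak and Nowak (2021). Marcinkowski and Mizerka (2025) treat a walk with an accumulator. Those walks preserve the subgroup generated by the working tuple, whereas ours must move between subgroups.

Averaging over coordinates, and the conjugacy of one transvection to a product of two, also appear in Nitsche's (2023) proof of property (T). Our use of the Golden–Thompson inequality follows Ahlswede and Winter (2002), whose method Landau and Russell (2004) applied to random Cayley graphs. Inequality (6) below is a standard comparison with the symmetrized chain (see Gaudillière and Landim, 2014).

## Appendix B: Proofs

We write $\preceq$ for the positive semidefinite order. In every representation, $0\preceq D(h)\preceq I$ and $D(h^{-1})=D(h)$. The triangle inequality gives
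$$D(hh')\preceq2D(h)+2D(h'),\qquad D(h)\preceq M^2L_0\ \text{ if $h$ is a word of length at most $M$ in the }x_j^{\pm1}.\tag{3}$$
If there is no nonzero invariant vector and $z$ is uniform, then $\mathbb E\pi(z)=0$ and $\mathbb ED(z)=I/2$.

### B.1 Proof of Lemma 2.4

Assume separability and solvability. Suppose an action sends two states to the same state $s$. That action, followed by a solution to $s$ if $s\ne g$, solves both, so the two states are equal. Each action is thus injective on $S\setminus\{g\}$ and extends uniquely to a permutation of $S$. Every state reaches $g$, so the group is transitive.

Conversely, a product of permutations sends only one state to $g$. In a finite group every element is a positive word in the generators, so transitivity makes every state solvable. ∎

### B.2 A rapidly mixing walk on tuples

Assume that $G$ is nontrivial. A *Nielsen move* on $\mathbf t=(t_1,\dots,t_b)\in G^b$ replaces $t_i$ by $t_it_j^{\pm1}$ or $t_j^{\pm1}t_i$, where $j\ne i$. These $4b(b-1)$ moves are the standard generators of $\mathrm{SAut}(F_b)$, the group of automorphisms of the free group with determinant one on the abelianization. In particular, every even permutation of coordinates is a product of moves.

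**Theorem B.1** (Kaluba, Kielak and Nowak, 2021; Corollary 4.2 and Section 5.2 of the first arXiv version). *There is $c_0>0$ such that, for all sufficiently large $b$ and every orthogonal representation of $\mathrm{SAut}(F_b)$,*
$$\sum_{\text{moves }\nu}\|\nu\xi-\xi\|^2\ge c_0b\,\|\xi-\Pi\xi\|^2,$$
*where $\Pi$ is the projection onto the invariant vectors.*

Fix such a $b\ge\max\{5,2^{15}/c_0\}$, and put $\beta=2^{-9}$. Both are absolute constants.

Let $\mathcal H$ be the real mean-zero functions on $G^b$, with the inner product of the uniform measure. Let $\mathcal I=\Pi\mathcal H$ be the functions invariant under all moves. Define
$$U_i(h)\xi(\mathbf t)=\xi(t_1,\dots,t_ih,\dots,t_b),$$
and let $D_i(h)$ be the operator $D(h)$ of the representation $U_i$. For a probability measure $\mu$ on $G$, write $D(\mu)$ and $D_i(\mu)$ for the averages over $h\sim\mu$. Finally, set
$$B(\mu)=\Pi D_1(\mu)|_{\mathcal I},$$
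and write $B(h)$ when $\mu$ is a point mass. Then $0\preceq B(\mu)\preceq I$.

The first lemma says that an invariant function that is sensitive to one coordinate is sensitive to two at once.

**Lemma B.2.** *For $\xi\in\mathcal I$ and $h\in G$,*
$$\langle D_1(h)\xi,D_2(h)\xi\rangle\ge\tfrac18\langle\xi,D_1(h)\xi\rangle.$$

*Proof.* Put $U_i=U_i(h)$ and $f_i^\pm=(U_i^{\pm1}-I)\xi$. By invariance under even permutations, these vectors have a common squared norm $w=4\langle\xi,D_1(h)\xi\rangle$. Their inner products for $i\ne j$ depend only on the signs.

Let $\nu$ be the move $t_2\mapsto t_2t_1$. Since $\xi\circ\nu=\xi$,
$$(U_1U_2\xi)(\nu\mathbf t)=\xi(t_1h,t_2t_1h,t_3,\dots)=\xi(t_1h,t_2,t_3,\dots)=(U_1\xi)(\mathbf t).$$
Hence $\|f_1^+-f_2^-\|^2=\|U_1U_2\xi-\xi\|^2=w$. It follows that $\langle f_1^+,f_2^-\rangle=\langle f_1^-,f_2^+\rangle=w/2$.

Expanding $\|\sum_if_i^+\|^2\ge0$ gives $\langle f_1^+,f_2^+\rangle\ge-w/(b-1)$, and likewise for $f^-$. As $D_i(h)\xi=-(f_i^++f_i^-)/4$,
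$$\langle D_1(h)\xi,D_2(h)\xi\rangle\ge\frac1{16}\Big(w-\frac{2w}{b-1}\Big)\ge\frac w{32}.\qquad∎$$

Say that $\mu$ *dominates* $h$ if $D(h)\preceq4D(\mu)$ in the regular representation of $G$.

**Lemma B.3.** *Let $\xi\in\mathcal I$ be a unit eigenvector of $B(\mu)$ with eigenvalue $\lambda\le\beta$. If $\mu$ dominates $h$, then $\langle\xi,B(h)\xi\rangle\le\lambda/2$.*

*Proof.* Put $y_i=D_i(\mu)\xi$ and $y=b^{-1}\sum_iy_i$. Even permutations permute the $y_i$, so $\Pi y=\lambda\xi$. Since $0\preceq D_i(\mu)\preceq I$, we have $\|y_i\|^2\le\lambda$.

A move $\nu$ involving coordinates $i,j$ commutes with $D_l(\mu)$ for $l\notin\{i,j\}$, and so fixes $y_l$. Therefore $\|\nu y-y\|\le4\sqrt\lambda/b$. There are fewer than $4b^2$ moves, so Theorem B.1 gives
$$\langle y_1,y_2\rangle\le\|y\|^2=\lambda^2+\|y-\Pi y\|^2\le\lambda^2+\frac{64\lambda}{c_0b}.$$
The first inequality holds because $\|y\|^2$ is a convex combination of $\langle y_1,y_2\rangle$ and $\|y_1\|^2$, and the latter is at least the former.

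If $0\preceq X\preceq Y$, then $X\otimes X\preceq Y\otimes Y$. Domination thus gives $D_1(h)D_2(h)\preceq16D_1(\mu)D_2(\mu)$. By Lemma B.2,
$$\langle\xi,B(h)\xi\rangle\le128\langle y_1,y_2\rangle\le128\lambda^2+\frac{2^{13}\lambda}{c_0b}\le\frac\lambda2.\qquad∎$$

Averaging over $h\sim\mu$ gives a useful consequence:

$(*)$ *If $\mu$ dominates every element of its support, then $B(\mu)$ has no eigenvalue in $(0,\beta]$.*

Let $\mu_M$ be the law of $M$ steps of the lazy walk on $G$, which stays put with probability $1/2$ and otherwise uses a uniform $x_j^{\pm1}$. Its one-step operator is $W=I-L_0/a$. Thus $0\preceq W\preceq I$ and $D(\mu_M)=(I-W^M)/2$.

**Lemma B.4.** *There is an integer $M$, depending only on $a$, with $B(\mu_M)\succeq\beta I$.*

*Proof.* We first obtain a gap depending on $a$, and then amplify it.

*Step 1.* Let $\omega_j$ be uniform on $G_j=\langle x_1,\dots,x_j\rangle$, with $G_0$ trivial. The operator $2D(\omega_j)$ is the projection orthogonal to the $G_j$-invariant vectors. Hence $D(h)\preceq2D(\omega_j)$ for $h\in G_j$.

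Let $\mu$ be the equal mixture of $\omega_{j-1}$ and the point mass at $x_j$. It dominates every element of its support, so $(*)$ applies. A vector in $\ker B(\mu)$ is fixed by $U_1(h)$ for all $h$ in the support of $\mu$, and hence for all $h\in G_j$. It therefore lies in $\ker B(\omega_j)$. Since $B(\omega_j)\preceq I$, we conclude that
$$\beta B(\omega_j)\preceq B(\mu)=\tfrac12\big(B(\omega_{j-1})+B(x_j)\big).$$

A function in $\ker B(\omega_a)$ does not depend on $t_1$. By symmetry it depends on no coordinate, so it is zero. By $(*)$, $B(\omega_a)\succeq\beta I$. Iterating the last display down to $B(\omega_0)=0$ gives
$$\beta I\preceq(2\beta)^{-a}\sum_jB(x_j)=2a(2\beta)^{-a}B(\mu_1).\tag{4}$$

*Step 2.* We claim that if $N=aM^2$, then $\mu_N$ dominates every $h$ in the support of $\mu_M$. By (3), $D(h)\preceq N(I-W)$. The function $\varphi(y)=y/(1+y)$ is operator monotone, and $(1-y)^N\le(1+Ny)^{-1}$ on $[0,1]$. Hence
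$$D(h)\preceq2\varphi(D(h))\preceq2\varphi(N(I-W))\preceq2(I-W^N)=4D(\mu_N).$$

Set $M_0=1$ and $M_{i+1}=aM_i^2$. Let $\lambda_i$ be the least eigenvalue of $B(\mu_{M_i})$, which is nondecreasing in $i$. Suppose $\lambda_{i+1}\le\beta$. Apply Lemma B.3 to a corresponding eigenvector and average over $h\sim\mu_{M_i}$. This gives $\lambda_i\le\lambda_{i+1}/2$.

So $\lambda_i$ doubles at each step until it reaches $\beta$. By (4), this happens within $\lceil\log_2(2a(2\beta)^{-a})\rceil$ steps. ∎

Fix this $M$. Consider the following walk on $G^b$. With probability $1/4$ it stays put. With probability $1/4$ it applies a uniform Nielsen move. With probability $1/2$ it replaces $t_1$ by $t_1h$, where $h\sim\mu_M$. Let $K$ be its transition operator.

**Lemma B.5.** *There is an absolute constant $\rho<1$ with $\|K\|_{\mathcal H}\le\rho$.*

*Proof.* The operator $K$ is self-adjoint and positive semidefinite. For $\eta\in\mathcal H$, put $y=\|\eta-\Pi\eta\|$ and $y'=\|D_1(\mu_M)^{1/2}\eta\|$. By Theorem B.1,
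$$\langle\eta,(I-K)\eta\rangle\ge\frac{c_0}{32b}\,y^2+y'^2.$$
By Lemma B.4,
$$\sqrt\beta\,\|\Pi\eta\|\le\|D_1(\mu_M)^{1/2}\Pi\eta\|\le y+y'.$$
Thus $\|\eta\|^2=y^2+\|\Pi\eta\|^2$ is at most an absolute constant times $\langle\eta,(I-K)\eta\rangle$. ∎

### B.3 Proof of Theorem 3.1

Increase $\rho$ if necessary so that $\rho\ge3^{-1/2}$, and put $\theta=\log_3(1/\rho)\in(0,1/2]$. On the space $V$ of the theorem, define
$$X_{\mathbf t}=M^2L_0+\sum_{i=1}^bD(t_i).$$

**Lemma B.6.** *For uniform $\mathbf t\in G^b$ and every $r>0$,*
$$\mathbb E\,(I+rX_{\mathbf t})^{-1}\preceq16\,r^{-\theta}I.$$

*Proof.* We may assume $r\ge1$. For $v:G^b\to V$, write
$$\bar v=\mathbb Ev(\mathbf t),\qquad\|v\|_2^2=\mathbb E\|v(\mathbf t)\|^2,\qquad\mathcal E(v)=\mathbb E\langle v(\mathbf t),X_{\mathbf t}v(\mathbf t)\rangle.$$

Each step of the walk applies a bijection $\sigma$ of $G^b$, drawn independently of $\mathbf t$ from a family closed under inverses. By (3), $X_{\sigma\mathbf t}\preceq3X_{\mathbf t}$ for every such $\sigma$. A change of variables gives $\mathcal E(v\circ\sigma)\le3\mathcal E(v)$. Convexity of $\mathcal E$, and Lemma B.5 applied to each real coordinate of $v$, now give
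$$\mathcal E(K^jv)\le3^j\mathcal E(v),\qquad\|K^jv-\bar v\|_2\le\rho^j\|v\|_2.$$
We have $\mathbb ED(t_1)=I/2$, and $D(t_1)$ is at most both $X_{\mathbf t}$ and $I$. Therefore
$$\frac{\|\bar v\|}{\sqrt2}=\|D(t_1)^{1/2}\bar v\|_2\le\mathcal E(K^jv)^{1/2}+\|K^jv-\bar v\|_2\le3^{j/2}\mathcal E(v)^{1/2}+\rho^j\|v\|_2.$$

Take a unit vector $f$ and let $v(\mathbf t)=(I+rX_{\mathbf t})^{-1}f$. The number $y=\langle f,\bar v\rangle$ satisfies $y\le\|\bar v\|$ and $y=\|v\|_2^2+r\mathcal E(v)$. The last display gives $y/\sqrt2\le(3^{j/2}r^{-1/2}+\rho^j)\sqrt y$, and hence
$$y\le4\big(3^j/r+\rho^{2j}\big).$$
With $j=\lfloor\frac12\log_3r\rfloor$, this is at most $4(r^{-1/2}+3r^{-\theta})\le16r^{-\theta}$. ∎

We use the Golden–Thompson inequality $\operatorname{tr}e^{-X-Y}\le\operatorname{tr}(e^{-X}e^{-Y})$ for Hermitian matrices. For independent $X$ and $Y$, it implies
$$\mathbb E\operatorname{tr}e^{-X-Y}\le\|\mathbb Ee^{-Y}\|\;\mathbb E\operatorname{tr}e^{-X}.\tag{5}$$

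Let $k\ge b$ and $j=\lfloor k/b\rfloor\ge k/(2b)$. Form $j$ disjoint $b$-tuples from the $z_i$, and let $X$ be the sum of their operators $X_{\mathbf t}$. Then $X\preceq kM^2\mathcal L$.

Put $r=1/(M^2\lambda)$. By the min–max principle, the number of eigenvalues of $\mathcal L$ that are at most $\lambda$ is bounded by $e^k\operatorname{tr}e^{-rX}$. Since $e^{-y}\le(1+y)^{-1}$ for $y\ge0$, Lemma B.6 and (5) bound its expectation by
$$(\dim V)\,e^k\big(16(M^2\lambda)^\theta\big)^j\le(\dim V)(C_a\lambda)^{\theta j},\qquad C_a=M^2(16e^{2b})^{1/\theta}.$$
If $C_a\lambda\le1$, this proves the theorem with $c=\theta/(2b)$. Otherwise the claim is trivial. For later use, we take $k_0=2\lceil2/c\rceil$, which is at least $2b$. ∎

### B.4 Proofs for Section 4

From now on, $V$ is the space of functions on $S$ with sum zero, with the counting inner product, and $\pi(h)$ is the transition matrix of $h$. Transitivity means that $V$ has no nonzero invariant vector.

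Suppose $P$ is doubly stochastic and $\operatorname{Re}(I-P)\succeq\kappa I$ on $V$, with $\kappa>0$. We need two standard facts. First, for real $f\in V$ and $u\ge0$,
$$\langle f,(uI+I-P)^{-1}f\rangle\le\langle f,(\operatorname{Re}(I-P))^{-1}f\rangle.\tag{6}$$
Indeed, put $w=(uI+I-P)^{-1}f$ and $X=\operatorname{Re}(I-P)$. Then $\langle w,Xw\rangle\le\langle f,w\rangle$, while Cauchy–Schwarz gives $\langle f,w\rangle^2\le\langle f,X^{-1}f\rangle\langle w,Xw\rangle$.

Second, differentiating $\|e^{-t(I-P)}f\|^2$ shows that $e^{-t(I-P)}$ has norm at most $e^{-\kappa t}$ on $V$. Hence
$$\big|e^{-t(I-P)}(s,s')-1/n\big|\le e^{-\kappa t}.\tag{7}$$

**Proof of Theorem 4.1.** Let
$$P=\frac1{a+1}\Big(\sum_j\pi(x_j)+\frac1k\sum_i\pi(z_i)\Big).$$
Then $\operatorname{Re}(I-P)=2\mathcal L/(a+1)$, so on the event (1) we may take $\kappa=n^{-C/k}/C_a$.

At time $t=\log(2n)/\kappa$, inequality (7) shows that the continuous-time chain moves from $s$ to $s'$ with probability at least $1/(2n)$. Its number of jumps is Poisson with mean $t$, and exceeds $r$ with probability at most $e^{(e-1)t-r}$. For $r=2t+\log(2n)$, this is less than $1/(2n)$. So some path from $s$ to $s'$ uses at most $r$ decisions. ∎

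**Proof of Corollary 4.2.** Letting $\varepsilon\to1$ in the definition gives $\mathrm{IC}\ge1/\mathbb E_p[d_0]$. The ratio of difficulties is thus at most $(m/a)\,\mathrm{IC}\,\max_sd_+(s)$. Apply Theorem 4.1. ∎

**Proof of Proposition 4.3.** All $m=k+2$ actions are translations, so they commute. At most
$$\binom{\lfloor r\rfloor+m}{m}\le\big(e(r+m)/m\big)^m$$
states lie within $r\ge0$ decisions of $g$. Take $r=m(e^{-1}(n/2)^{1/m}-1)$, the claim being trivial if this is negative. Then at least $n/2$ states have $d_+>r$. ∎

**Proof of Proposition 4.4.** Let $w$ be a binary word of length $L=2^\ell$ whose length-$\ell$ substrings are all distinct, such as a de Bruijn word.

(1) Use states $0,\dots,L$ and a dead state, with goal $L$. At state $i-1$, action $w_i$ leads to $i$. All other transitions lead to the dead state. Each solvable state has one solution, and these have different lengths, so the environment is solution-separable.

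A macroaction of length at least $\ell$ avoids the dead state from at most one starting state. Hence there are at least $(L-k)/(k+1)$ consecutive non-goal states at which none of these macroactions can be used. Crossing that interval from its first state takes at least $(L-k)/((k+1)\ell)$ decisions.

(2) Put $r=3k+1$, and cut from $w$ disjoint passwords $w^{(1)},\dots,w^{(r)}$ of length $L'=\lfloor L/r\rfloor$. The actions are $0$, $1$ and $\#$. A state is a pair $(y,v)$, where $y\in\mathbb F_2^r$ and $v$ is either *idle* or a proper prefix of a password.

Action $\#$ sets $v$ to the empty prefix. A binary action extends $v$ if the result is a prefix of a password, and otherwise makes it idle. An idle $v$ stays idle under binary actions. Completing password $j$ flips $y_j$ and makes $v$ idle. The goal is $(0,\text{idle})$. Every state is solvable, and $L'\le n\le2^r(L+1)$.

Suppose $(y,\text{idle})$ has a solution with fewer than $L'/\ell$ decisions. Then $y$ is the sum of the basis vectors $e_j$ over all occurrences of $\#w^{(j)}$ in the expanded solution. Occurrences lying inside one macroaction contribute a vector determined by that macroaction, so together they lie in a fixed span of $k$ vectors.

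In any other occurrence, some macroaction covers at least $\ell$ letters of $w^{(j)}$ without covering the whole occurrence. Its first or last $\ell$ letters are then a substring of $w^{(j)}$, which determines $j$. At most $2k$ indices can arise in this way.

So $y$ lies in a fixed subspace of dimension at most $3k<r$. Any $y$ outside this subspace requires at least $L'/\ell$ decisions. ∎

### B.5 Proofs for Section 5

Let $P$ now be the transition matrix of the uniformly random policy. Then $\operatorname{Re}(I-P)=\Delta/m$, where
$$\Delta=2L_0+2\sum_{i=1}^kD(z_i)\succeq\mathcal L.$$

**Lemma B.7.** *For $k\ge k_0$, we have $\mathbb E\Delta^{-1}\preceq(1/k+C_a/k^2)I$ on $V$.*

*Proof.* It suffices to treat each complex irreducible component of $V$. Write $\overline{\operatorname{tr}}$ for the trace divided by the dimension.

*Step 1.* We show that $\mathbb E\,\overline{\operatorname{tr}}\,\Delta^{-1}\le C_a/k$ for $k\ge k_0/2$. In this range $ck\ge2$, and the proof of Theorem 3.1 applies because $k\ge b$.

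Let $F(\lambda)$ be the expected fraction of eigenvalues of $\Delta$ that are at most $\lambda$. Then $F(\lambda)\le(C_a\lambda)^{ck}$. Also, convexity gives
$$\mathbb Ee^{-2D(z)}\preceq\tfrac12(1+e^{-2})I\preceq e^{-1/2}I,$$
so (5) implies $F(k/4)\le e^{-k/4}$. Splitting the integral at $1/(2C_a)$ and $k/4$ gives
$$\mathbb E\,\overline{\operatorname{tr}}\,\Delta^{-1}=\int_0^\infty\frac{F(\lambda)}{\lambda^2}\,d\lambda\le2C_a\big(2^{-ck}+e^{-k/4}\big)+\frac4k.$$
This proves the claim after enlarging $C_a$.

*Step 2.* Put $R=(kI+2L_0)^{-1}$ and $\Sigma=\sum_i\operatorname{Re}\pi(z_i)$, so that $\Delta=R^{-1}-\Sigma$. The resolvent identity gives
$$\Delta^{-1}=R+R\Sigma R+R\Sigma\Delta^{-1}\Sigma R.$$
The first term is at most $I/k$, and the second has mean zero.

Split the indices into two nearly equal halves. Let $\Sigma_1,\Sigma_2$ and $\Delta_1,\Delta_2$ be the operators formed from each half alone, with each $\Delta_i$ retaining the term $2L_0$. Since $\Delta\succeq\Delta_i$, for every vector $y$,
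$$\langle\Sigma y,\Delta^{-1}\Sigma y\rangle\le2\langle\Sigma_1y,\Delta_2^{-1}\Sigma_1y\rangle+2\langle\Sigma_2y,\Delta_1^{-1}\Sigma_2y\rangle.$$

In the first term, condition on $X=\Delta_2^{-1}$. The summands of $\Sigma_1$ are independent with mean zero, so the cross terms vanish in expectation. Schur's lemma gives $\mathbb E\,\pi(z)^*X\pi(z)=(\overline{\operatorname{tr}}X)I$, and the same holds for $z^{-1}$. By convexity, each diagonal term has expectation at most $(\overline{\operatorname{tr}}X)\|y\|^2$. The second term is treated in the same way.

Step 1 now gives $\mathbb E\,\Sigma\Delta^{-1}\Sigma\preceq C_aI$. The lemma follows because $\|R\|\le1/k$. ∎

**Proof of Theorem 5.1.** On all functions on $S$, define
$$Y=(uI+I-P)^{-1}=(1-\delta)\sum_{l\ge0}(1-\delta)^lP^l=\int_0^\infty e^{-ut}e^{-t(I-P)}\,dt.$$
Decomposing paths at their first visit to $g$ gives $q_{+,\delta}(s)=Y(s,g)/Y(g,g)$.

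For the denominator, put $f=\mathbf 1_g-\mathbf 1/n$ and $Z=m\langle f,\Delta^{-1}f\rangle$. By (6) and Lemma B.7,
$$Y(g,g)\le\frac1{nu}+Z,\qquad\mathbb EZ\le1+\frac{C_a}k.$$

For the numerator, put $\kappa=\lambda_{\min}(\mathcal L)/m$ and $t_0=2\log n/\kappa$. Integrating (7) over $t\ge t_0$ gives, for every $s$,
$$Y(s,g)\ge\frac{1-1/n}{nu}\,e^{-ut_0}.$$
Therefore
$$\max_{s\ne g}[-\log q_{+,\delta}(s)]\le\log(1+nuZ)+\frac{2u\log n}{\kappa}+\log\frac n{n-1}.\tag{8}$$

By Jensen's inequality, the first term has expectation at most $\log(nu)+C_a/k+1/(nu)$. For the second, put $y_0=C_an^{1/(ck)}$. Theorem 3.1 and $ck\ge2$ give
$$\mathbb E\frac1{\lambda_{\min}(\mathcal L)}\le y_0+\int_{y_0}^\infty(y_0/y)^{ck}\,dy\le2y_0.$$
Substituting into (8) and using $\log\frac n{n-1}\le\frac1{n-1}$ twice proves the first claim.

For the second claim, let $\Gamma$ equal $(I-P)^{-1}$ on $V$ and zero on constants. The function $h(s)=n(\Gamma(g,g)-\Gamma(s,g))$ satisfies $h(g)=0$, and $(I-P)h=1$ away from $g$. Hence $h(s)=\mathbb E_s\tau_g$. Taking $f=\mathbf 1_s-\mathbf 1_g$ in (6), we obtain
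$$\mathbb E_s\tau_g+\mathbb E_g\tau_s=n\langle f,\Gamma f\rangle\le nm\langle f,\Delta^{-1}f\rangle.\tag{9}$$
Since $\|f\|^2=2$, Lemma B.7 completes the proof. ∎

**Proof of Corollary 5.2.** We have $\log((n-1)u)=(1-\alpha)\log n+o(1)$, and (2) gives the lower bound. For fixed $k>\max\{k_0,C/\alpha\}$, the term in parentheses in Theorem 5.1 tends to zero. This proves the second claim. Since $k$ can be arbitrarily large, it also proves the first. ∎

**Proof of Corollary 5.3.** Work on the event (1). By (9), every expected hitting time is at most $2nm/\lambda_{\min}(\mathcal L)$. The stationary distribution is uniform, so the mean return time to a state is $n$. At each visit, a given action is tried with probability $1/m$. By Wald's identity, the expected time to try a given state–action pair, from any start, is at most $h=C_ak\,n^{1+C/k}$.

By Markov's inequality, each successive interval of $\lceil2h\rceil$ decisions tries that pair with conditional probability at least $1/2$. A union bound shows that a *round*, which lasts until all pairs have been tried, has expected length $O(h\log(mn))$.

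With $d_+(g)=0$, the optimal values are $Q^*(s,z)=\gamma^{d_+(T_+(s,z))}$. The updates preserve $Q\le Q^*$. By induction, after $j+1$ rounds every pair with $d_+(T_+(s,z))\le j$ has its optimal value and keeps it. Theorem 4.1 bounds the number of rounds needed by $C_an^{C/k}\log n$. ∎

## Appendix C: Sampling Random Macroactions

Let $d_G$ be the diameter of $G$ with respect to the $x_j^{\pm1}$. Averaging (3) over $G$ gives $L_0\succeq I/(2d_G^2)$ on mean-zero functions on $G$.

Choose a Poisson number of independent uniform base actions, with mean $\ell$. The norm estimate preceding (7) shows that their product is within $\sqrt{|G|}\exp(-\ell/(ad_G^2))$ of uniform in total variation.

Helfgott and Seress (2014) proved that $d_G\le\exp(O((\log n)^4\log\log n))$ for every generating set of a transitive group of degree $n$. Also $|G|\le n!$. So a quasipolynomial $\ell$, depending only on $n$ and $a$, makes the error at most $e^{-n}$. Using $k$ such strings changes the probability of any event by at most $ke^{-n}$.
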